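# Maximum Coverage with a Growing Number of Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *maximum coverage with multiple packing constraints* (MCMP), one chooses $k$ sets and packs some of the elements they cover into a $d$-dimensional bin. For constant $d$, Kulik, Shachnai and Tamir obtained the ratio $(1-\varepsilon)\alpha_f$, where $\alpha_f=1-(1-1/f)^f$ and each element lies in at most $f$ sets. We ask how fast $d$ may grow with the number $n$ of elements. We assume that the elements are divisible or sufficiently small, so that packing alone is easy in every dimension.

We show that, for fixed $f$, the ratio $(1-\varepsilon)\alpha_f$ is attainable in randomized polynomial time for $d=O(\log n)$. Under the Parameterized Inapproximability Hypothesis, no constant ratio is attainable beyond this range, even for $f=1$. For arbitrary $f$ and $d=D\log n$ with $D\to\infty$, we obtain the ratio $(1-o(1))\ln\ln D/\ln D$. For $d=n^{\Theta(1)}$ this is optimal, including the leading constant, unless P = NP.

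Our framework also solves $d$-dimensional knapsack, for items of any size, within factor $1-\varepsilon$ in time $(1/\varepsilon)^{O(d)}\mathrm{poly}(n)$, if the capacities may be exceeded by a factor of $1+\varepsilon$.

## 1 Introduction

An instance of MCMP consists of sets $S_1,\dots,S_m$ over elements $a_1,\dots,a_n$, an integer $k$, and a $d$-dimensional bin. Element $a_j$ has a weight $w_j\ge0$ and sizes $s_{j,1},\dots,s_{j,d}\ge0$. We scale all capacities to 1. A solution is a vector $y\in\{0,1\}^n$ whose support is covered by at most $k$ sets, such that $\sum_j s_{j,r}y_j\le1$ for every $r$. The goal is to maximize $w(y)=\sum_jw_jy_j$. In *divisible* MCMP we allow $y\in[0,1]^n$, while the choice of sets remains integral.

Kulik, Shachnai and Tamir [15] introduced MCMP and gave a $(1-\varepsilon)\alpha_f$-approximation for constant $d$. Here $\alpha_f>1-e^{-1}$, and $1-e^{-1}$ cannot be improved for unbounded $f$ unless P = NP [14]. They also studied MLC, the problem of maximizing a non-decreasing submodular function subject to $d$ budget constraints. In both of their algorithms the exponent of the running time grows with $d$.

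One obstacle to large $d$ has nothing to do with coverage: large indivisible elements make multidimensional knapsack hard [10]. For MLC this is the only obstacle. If all costs are at most an $O(\varepsilon^2/\log d)$ fraction of the budgets, the ratio $(1-\varepsilon)(1-e^{-1})$ is attainable for every $d$ [4]. One might expect the same of MCMP, particularly in the divisible case, where packing the covered elements is a linear program. This suggests the following question.

> When the elements are divisible or small, how many packing constraints can maximum coverage tolerate?

### 1.1 Our Results

Let $\Lambda(x)=\ln x/\ln\ln x$. We state the results for divisible MCMP. The algorithms extend to sufficiently small indivisible elements (Lemma 2.1), and so do the lower bounds.

In Section 3 we obtain the expected ratio $(1-\varepsilon)\alpha_f$ in time $2^{O(d)}$ times a polynomial, for fixed $f$ and $\varepsilon$. This covers $d=O(\log n)$. For unbounded $f$ we reach the same ratio for $d=O(\log n/(\log\log n)^2)$.

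In Section 4 we obtain, for every $f$ and large $D$, the ratio $(1-o(1))/\Lambda(D)$ in time $2^{d/D}$ times a polynomial. In particular, a constant ratio is attainable for $d=O(\log n)$. Within the same time we solve MLC, for arbitrary costs, within factor $1-o(1)$, exceeding the budgets by a factor of $(1+o(1))\Lambda(D)$. Thus, in polynomial time, the classical loss $\Lambda(d)$ of randomized rounding [21] can be replaced by $\Lambda(d/\log n)$.

In Section 5 we show that no constant ratio is attainable when $d/\log n\to\infty$, assuming the Parameterized Inapproximability Hypothesis (PIH). We also show that the ratio of Section 4 is optimal up to $1+o(1)$ in two ranges:

- for $d=n^{\Theta(1)}$, unless P = NP;
- for $(\log n)^{\omega(1)}\le d\le n^{O(1)}$, unless 3SAT formulas of size $N$ can be decided in time $2^{N^{o(1)}}$.

These bounds need mild regularity of the function $d(n)$. They do not use the Exponential Time Hypothesis, whose refutation has recently been claimed (see [7, footnote 1]).

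We leave open the exact ratio for $\omega(\log n)\le d\le(\log n)^{O(1)}$, and whether $1-e^{-1}-\varepsilon$ is attainable for unbounded $f$ and $d=\Theta(\log n)$.

**Technical Contribution:** The main tool is a dynamic program whose states are *ceilings* on the load, rather than rounded loads (Section 2). A ceiling needs high precision only where the load comes close to it, and a barrier function makes this rare.

For $d$-dimensional knapsack with $(1+\varepsilon)$ resource augmentation, this gives time $(1/\varepsilon)^{O(d)}\mathrm{poly}(n)$. The bounds known to us are $n(\varepsilon^{-1}\log n)^{O(d)}$, due to Bringmann, Kulik and Węgrzycki [7], and $2^{(d/\varepsilon)^{O(d)}}\mathrm{poly}(n)$, due to Brinkop et al. [8]; see [3] for a related setting. The first is faster than ours for fixed $d$, but neither is polynomial for $d=\Theta(\log n)$.

Several ingredients come from earlier work. Mizrachi et al. [17] combine greedy steps with a table indexed by loads. Exponential penalties are used in [20, 4], moving barriers in [5], and special treatment of a few dangerous constraints in [6]. A trade-off between time $2^{d/D}$ and a logarithmic ratio is known for set cover on $d$ points [11]. Our reduction adapts the partition systems of Feige [14], as applied to projection games by Moshkovitz [18]. Related lower bounds are Doerr's $\Omega(\Lambda(d))$ integrality gap for min-max selection [13] and Sandeep's hardness results for vector scheduling [23].

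## 2 Dynamic Programming over Ceilings

### 2.1 Preliminaries

We write $\mathcal O$ for the optimal value, and poly for a polynomial in the input length. In knapsack and MLC we delete items that are infeasible on their own. In divisible MCMP we replace an element whose largest size is $s>1$ by its $1/s$ fraction. Then $\mathcal O$ is within a factor $n$ of the best single element. By trying geometrically spaced values, we may assume that we know $V\in[(1-\delta)\mathcal O,\mathcal O]$, for any given $\delta\le1/2$.

LEMMA 2.1. *Let $\varepsilon\le 1/2$, and suppose that all sizes are at most $\varepsilon^2/(12\ln(d/\varepsilon))$. A divisible solution $y$ can be rounded to an integral solution of expected weight at least $(1-\varepsilon)^2w(y)$.*

*Proof.* Select each $a_j$ independently with probability $(1-\varepsilon)y_j$, and return nothing if the bin overflows. Given that $a_j$ is selected, an overflow in dimension $r$ requires the other elements to contribute more than $1-\varepsilon/2$. Their mean contribution is at most $1-\varepsilon$. By the Chernoff bound this has probability at most $\varepsilon/d$. □

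A *sequential instance* has $T$ steps. In each step we choose an *option* $o$, which has a load $c(o)\in\mathbb R_+^d$. A sequence $X$ of options has a load $c(X)$, the sum of the loads of its options, and a value $h(X)\ge0$, where $h(\emptyset)=0$. We write $Xo$ for $X$ followed by $o$. A null option, which changes neither load nor value, is always available.

For a vector $u$ of dyadic rationals, let $\|u\|$ be the sum of the reduced denominators of its non-zero entries. If $z\le1$ is a power of two, then adding an integer multiple of $z$ to one entry increases $\|u\|$ by at most $1/z$.

LEMMA 2.2. *The number of dyadic vectors $u\in[0,U]^d$ with $\|u\|\le\beta d$ is at most*
$$\left[(1+1/\beta)^\beta\,\bigl(1+U\beta(1+\beta)\bigr)\right]^d.$$

*Proof.* At most $Uq$ numbers in $(0,U]$ have denominator $q$. Hence, for $0<x<1$, the count is at most $x^{-\beta d}(1+U\sum_{q\ge1}qx^q)^d$. Take $x=\beta/(1+\beta)$. □

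These vectors can be listed by backtracking, in polynomial time per vector.

**Overview.** If a dynamic program identifies sequences with similar loads, it may incur an error in every step. We keep the exact load of each stored sequence, and we replace a sequence only by one with a better *score*, defined as value minus penalty. The analysis follows an optimal solution and decides when to raise the ceilings. It needs to know only the score of the stored sequence, so replacements do no harm.

### 2.2 The Algorithm

The parameters are $\delta$, an initial ceiling $\tau$, a drift $\rho$, a bound $U$, a coefficient $\nu$, and a non-increasing step function $\psi:(0,\infty)\to(0,\infty)$. The function $\varphi(g)=\int_g^\infty\psi$ is convex, decreasing and piecewise linear.

An *entry* at step $\ell$ is a pair $(X,u)$, where $X$ has length $\ell$ and $u\in[0,U]^d$ is dyadic, such that all the *gaps*
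$$g_r=\tau+\rho\ell+u_r-c_r(X)$$
are positive. Put $\Phi_0=d\varphi(\tau)$, $\mu=\delta V/\Phi_0$ and $\xi=\delta V/T$. The *penalty* and the *score* of the entry are
$$\Phi=\sum_r\varphi(g_r)+\nu\|u\|,\qquad \sigma=h(X)-\mu\Phi.$$
The entry is *valid* if $\Phi\le4\Phi_0/\delta$. A valid entry has $\|u\|\le\beta d$, where
$$\beta=4\varphi(\tau)/(\delta\nu).\tag{2.1}$$

**Ceiling Algorithm**

1. At step 0, store $(\emptyset,0)$. Its score is $-\delta V$.
2. For $\ell=1,\dots,T$ and each dyadic $u'\in[0,U]^d$ with $\|u'\|\le\beta d$:
   - (a) For each $(X,u)$ stored at step $\ell-1$, find a valid entry $(Xo,u')$ whose score is within $\xi$ of the maximum, if one exists.
   - (b) Store the entry of highest score found for $u'$.
3. Return the sequence of largest value stored at any step.

Since the gaps are positive, the output has load less than $\tau+\rho T+U$ in each dimension. The number of executions of Step 2(a) is at most $T$ times the square of the bound in Lemma 2.2.

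If the options are listed explicitly, Step 2(a) tries them all. For MCMP, an option is a set $S_i$ together with a vector $y\in[0,1]^{S_i}$, and $h(Xo)$ will be a sum of concave piecewise linear functions of the $y_j$. Both of our choices of $\psi$ satisfy $\varphi(g)\ge1/g-1$. Hence valid gaps are at least $1/(1+4\Phi_0/\delta)$, and only polynomially many pieces of $\varphi$ matter. Step 2(a) is then one linear program per set. To keep the numbers short, we round $y$ down to a fixed grid, fine enough to lose at most $\xi$ in value. This does not increase the penalty.

LEMMA 2.3. *Let $(X,u)$ be stored at step $\ell-1$, and let $(Xo,u')$ be an entry with $h(Xo)\le3V$ and score $\sigma\ge-V$. Then an entry $(X',u')$ of score at least $\sigma-\xi$ is stored at step $\ell$.*

*Proof.* The penalty of $(Xo,u')$ is $(h(Xo)-\sigma)/\mu\le4\Phi_0/\delta$. So this entry is valid, and it is a candidate in Step 2(a). □

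### 2.3 Additive Objectives

Here $h(X)$ is the sum of non-negative values $h(o)$, and the available options may depend on the step. Let $\mathcal O$ be the largest value of a sequence whose load is at most 1 in each dimension.

THEOREM 2.1. *Let $\delta\le1/32$ be a power of two. For an additive objective, the Ceiling Algorithm finds in time $\delta^{-O(d)}\mathrm{poly}$ a sequence of value at least $(1-3\delta)\mathcal O$ and load at most $1+11\delta$.*

Taking one step per item gives the knapsack result stated in Section 1.1.

Split each interval $[2^j,2^{j+1})$, $j\in\mathbb Z$, into $1/\delta$ equal half-open *cells*. A cell $J$ with left endpoint $x_J$ has length $\delta x_J/2\le|J|\le\delta x_J$. Set $\psi=x_J^{-2}$ on $J$, and take
$$\tau=\delta,\qquad\rho=0,\qquad U=1+10\delta,\qquad\nu=\delta^5/4.$$
Let $z_J=\delta|J|$, and let $\pi_J$ be the value of $\psi$ on the cell preceding $J$. For $g\in J$, the interval $[g-z_J,g+2z_J]$ meets only $J$ and its two neighbors. On this interval,
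$$(1-4\delta)\pi_J\le(1+\delta)^{-4}\pi_J\le\psi\le\pi_J.\tag{2.2}$$

The analysis raises a ceiling in multiples of $z_J$, and records the unused part of a raise as a *balance* $\lambda$.

LEMMA 2.4. *Let $g\in J\subset(0,2)$, $z=z_J$, $\pi=\pi_J$, $\lambda\in[0,z)$ and $a\ge0$. There are an integer multiple $\zeta\ge0$ of $z$ and $\lambda'\in[0,z)$ such that $g'=g+\zeta-a$ is positive and*
$$(1-6\delta)\zeta\le a+\lambda'-\lambda,\tag{2.3}$$
$$\varphi(g')+\pi\lambda'+\mathbf 1_{\zeta>0}\,\nu/z\le\varphi(g)+\pi\lambda.\tag{2.4}$$

*Proof.* If $a\le\lambda$, take $\zeta=0$ and $\lambda'=\lambda-a$. Then (2.3) holds with equality, and (2.4) follows from (2.2).

Otherwise, let $\zeta$ be the least multiple of $z$ that is at least $a-\lambda+6\delta z$, and put $\lambda'=\zeta-(a-\lambda+6\delta z)$. Since $\zeta\ge z$, we get (2.3). The new gap is
$$g'=g-\lambda+\lambda'+6\delta z\in(g-z,g+2z).$$
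Moving from $g$ down to $g-\lambda$ and then up to $g'$, we obtain from (2.2) that
$$\varphi(g')-\varphi(g)\le\pi\lambda-(1-4\delta)\pi(\lambda'+6\delta z).$$
Therefore
$$\varphi(g')-\varphi(g)+\pi(\lambda'-\lambda)\le\delta\pi z\bigl(4-6(1-4\delta)\bigr)\le-\delta\pi z.$$
Finally, $\pi z^2\ge(\delta|J|/x_J)^2\ge\delta^4/4$, so $\delta\pi z\ge\nu/z$. □

*Proof of Theorem 2.1.* We have $\varphi(\delta)\le2/\delta$, so $\beta\le32\delta^{-7}$, and Lemma 2.2 gives the running time. The load is less than $\tau+U=1+11\delta$.

We may assume that all stored sequences have value below $V$. Let $X_\ell^*$ be the prefix of length $\ell$ of an optimal sequence. We claim that at each step $\ell$ there is a stored entry $(X,u)$ of score $\sigma$, and there are balances $\lambda_{r,J}\in[0,z_J)$ for all $r$ and all cells $J\subset(0,2)$, such that
$$(1-6\delta)u_r\le c_r(X_\ell^*)+\sum_J\lambda_{r,J}\quad\text{for all }r,\tag{2.5}$$
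$$\sigma-\mu\sum_{r,J}\pi_J\lambda_{r,J}\ge h(X^*_\ell)-\delta V-\ell\xi.\tag{2.6}$$
At step 0, take all balances to be zero.

For the induction, let $o$ be the next optimal option. Each gap $g_r$ is at most $\tau+U<2$. For each $r$, apply Lemma 2.4 with $a=c_r(o)$, the cell $J$ containing $g_r$, and the balance $\lambda_{r,J}$. Update this balance, and add $\zeta$ to $u_r$. Call the resulting vector $u'$.

By (2.3), inequality (2.5) is preserved. Since $\sum_Jz_J=2\delta$, it gives $u'_r\le(1+2\delta)/(1-6\delta)\le U$. Hence $(Xo,u')$ is an entry. By (2.4), the left side of (2.6) grows by at least $h(o)$. In particular, the new score is at least $-V$. Also $h(Xo)\le V+\mathcal O\le3V$, so Lemma 2.3 completes the induction.

At step $T$, inequality (2.6) gives $h(X)\ge\sigma\ge\mathcal O-2\delta V$. □

### 2.4 Objectives with Decreasing Marginal Values

We now allow a larger load, and reduce the number of states far below $2^d$. For large $D$, put
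$$L=\ln D,\qquad b=\lceil L/\ln^2L\rceil,\qquad\delta=1/\lceil\sqrt{\ln L}\,\rceil,\qquad p=2/\delta^2.$$
Let $\tau$ be the least integer with $8b^{1-\tau}/\delta\le1/(DL^2)$. Then, as $D\to\infty$,
$$t:=\tau+b/\delta+2p=(1+o(1))\Lambda(D).\tag{2.7}$$

Assume that the same options are available in all steps. Assume also that there are options $o_1,\dots,o_k$, unknown to the algorithm, of total load at most 1 in each dimension. We require that their marginal values never exceed $2V$, and that for some $\gamma\ge0$ and numbers $v_j\ge0$ with sum $V$,
$$\sum_{j\in I}\bigl(h(Xo_j)-h(X)\bigr)\ge\sum_{j\in I}v_j-\gamma h(X)\quad\text{for all }X\text{ and }I\subseteq[k].\tag{2.8}$$

THEOREM 2.2. *Let $\theta\le1/\delta$ be a positive integer with $\theta\le1+\theta\gamma$. For all sufficiently large $D$, the Ceiling Algorithm finds in time $2^{d/D}\,\mathrm{poly}\cdot(\log D)^{O(1)}$ a sequence of length at most $\theta k$, load at most $t$, and value at least*
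$$Q=(1-4\delta)\frac{\theta}{1+\theta\gamma}V.$$

We take $T=\theta k$, $\rho=b/k$, $U=2p$ and $\nu=1$. We set $\psi=4^j$ on $[2^{-j},2^{1-j})$ for $j\ge0$, and $\psi=b^{1-j}$ on $[j,j+1)$ for $j\ge1$. We may assume that $b\ge4$.

LEMMA 2.5. *For any $g>0$ and $a\in[0,1]$ there is $z\le\min\{1,2a\}$, either zero or a power of two, such that $g+z-a>0$ and*
$$\varphi(g+z-a)-\varphi(g)+\|z\|\le b\,a\,\psi(g).$$

*Proof.* If $a\le g/2$, take $z=0$. The left side is at most $a\psi(g-a)$. For $g\ge2$ we have $\psi(g-a)\le\psi(g-1)=b\psi(g)$. For $g<2$ we have $\psi(g-a)\le\psi(g/2)=4\psi(g)$.

If $a>g/2$, let $z$ be the least power of two with $z\ge a$. Then $\varphi$ does not increase. Since $g<2$, we have $\psi(g)\ge g^{-2}$, and so $\|z\|\le1/a<4a/g^2\le b\,a\,\psi(g)$. □

*Proof of Theorem 2.2.* Since $\varphi(\tau)\le2b^{1-\tau}$, equation (2.1) gives $\beta\le1/(DL^2)$. By Lemma 2.2 there are $\exp(O(d/(DL)))$ states, which gives the running time. The load is less than $\tau+b\theta+2p\le t$.

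Suppose that all stored sequences have value below $Q$, and note that $Q\le V$. Put $G=(1-3\delta)V-\gamma Q$, so that $\theta G\ge Q+\delta V$. We claim that at each step $\ell$ there are a stored entry $(X,u)$ of score $\sigma$ and integers $0\le n_j\le p$ such that
$$u\le2\sum_jn_jc(o_j),\qquad\sigma-\delta\sum_jn_jv_j\ge\frac{\ell G}k-\delta V.\tag{2.9}$$
At step 0, take all $n_j=0$. At step $T$ the claim gives $h(X)\ge\sigma\ge Q$, a contradiction.

For the induction, (2.9) and $\sigma\le V$ imply that $\sum_jn_jv_j\le2V/\delta$. Hence $I=\{j:n_j<p\}$ satisfies
$$\sum_{j\in I}v_j\ge V-\frac{2V}{\delta p}=(1-\delta)V.$$
Let $g_r$ denote the gaps after the drift $\rho$ is added. The drift lowers the penalty by at least $(b/k)\sum_r\psi(g_r)$.

Now choose $j\in[k]$ uniformly at random. If $j\notin I$, append the null option. If $j\in I$, append $o_j$, increase $n_j$ by one, and raise each $u_r$ by the amount given by Lemma 2.5 for $a=c_r(o_j)$. This preserves the first part of (2.9), so $u_r\le U$. It adds at most $b\sum_rc_r(o_j)\psi(g_r)$ to the penalty.

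Since $\sum_jc_r(o_j)\le1$, the expected net change in the penalty is non-positive. By (2.8), the expected increase of $\sigma-\delta\sum_jn_jv_j$ is therefore at least
$$\frac{(1-\delta)^2V-\gamma Q}{k}\ge\frac Gk+\xi.$$
Fix a $j$ that attains this increase. The resulting entry has score at least $-\delta V$ and value at most $3V$. Lemma 2.3 gives (2.9) at step $\ell+1$. □

## 3 The Ratio $\alpha_f$ in Logarithmic Dimension

THEOREM 3.1. *For fixed $\varepsilon>0$, divisible MCMP admits a randomized algorithm with expected ratio $(1-\varepsilon)\alpha_f$ and running time*

- *(a) $2^{O(d)}\mathrm{poly}$, for any fixed $f$;*
- *(b) $2^{O(d\log^2d)}\mathrm{poly}$, for arbitrary $f$.*

It suffices to prove the ratio $(1-O(\varepsilon))\alpha_f$. A solution that uses at most $(1+\varepsilon)k$ sets can be *trimmed* at a loss of a factor $1+\varepsilon$: credit each element to one set containing it, and keep the $k$ sets of largest credit.

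LEMMA 3.1. *If the sets are disjoint, divisible MCMP can be approximated within $1-O(\varepsilon)$ in time $(1/\varepsilon)^{O(d)}\mathrm{poly}$.*

*Proof.* In step $i$, offer all vectors $y\in[0,1]^{S_i}$, with value $w(y)$. Add a dimension in which every non-null option has load $1/k$. Apply Theorem 2.1 with $\delta=\Theta(\varepsilon)$, scale the result down by $1+11\delta$, and trim. □

We also use the following relaxation, as in [15]. It has a variable $y_{ij}$ for each pair with $a_j\in S_i$.
$$\begin{array}{ll}\text{maximize}&\sum_{i,j}w_jy_{ij}\\[2pt] \text{subject to}&0\le y_{ij}\le x_i\le1,\qquad\sum_ix_i\le k,\\[2pt]&\sum_iy_{ij}\le1\ \ \forall j,\qquad\sum_{i,j}s_{j,r}y_{ij}\le1\ \ \forall r.\end{array}\tag{3.1}$$
Given a solution, fix $p_{ij}=y_{ij}/x_i$ (zero if $x_i=0$), and let $c_{ir}=\sum_jp_{ij}s_{j,r}$. For $x'\in[0,1]^m$ define
$$Y_j(x')=1-\prod_{i:\,a_j\in S_i}(1-p_{ij}x'_i).$$
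The load of $Y(x')$ in dimension $r$ is at most $\sum_ic_{ir}x'_i$. By the AM–GM inequality and concavity, $Y_j(x)\ge\alpha_f\sum_iy_{ij}$ (see [1]).

*Proof of Theorem 3.1(a).* Let $q=\lceil f^2/\varepsilon\rceil$, and suppose first that $k\ge q(d+1)/\varepsilon$. Solve (3.1), and give each set a uniformly random color in $[q]$. An element is *good* if the sets containing it have distinct colors. This happens with probability at least $1-\varepsilon$.

The function $\sum_{j\text{ good}}w_jY_j(x)$ is affine in the variables of any one color. For each color in turn, maximize it over those variables in $[0,1]$, keeping $\sum_ix_i$ and the $d$ sums $\sum_ic_{ir}x_i$ fixed. A basic optimum has at most $d+1$ fractional variables. The final vector $Y(x)$ fits in the bin and uses at most $k+q(d+1)\le(1+\varepsilon)k$ sets. Its expected weight is at least $(1-\varepsilon)\alpha_f\mathcal O$, and we trim it.

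Otherwise $k=O(d)$, and we use random separation [9]. Keep each set with probability $\varepsilon/f$, and leave each element only in the first kept set that contains it. Apply Lemma 3.1. Repeat $\lceil(f/\varepsilon)^k\ln(1/\varepsilon)\rceil=2^{O(d)}$ times, and return the best solution.

With probability at least $1-\varepsilon$, some trial keeps all the sets of a fixed optimal solution. In the first such trial, each element of that solution remains in an optimal set with probability at least $1-\varepsilon$. So the disjoint instance has expected optimum at least $(1-\varepsilon)\mathcal O$. □

*Proof of Theorem 3.1(b).* We replace the enumeration of big sets in [15] by color coding [2]. Let $\eta=1/\lceil\varepsilon^{-2}\ln(d+1)\rceil$. Credit each element of an optimal solution to one of its sets. Call such a set *big* if its credited load is at least $\eta$ in some dimension. Number the big sets $1,\dots,H$, where $H\le d/\eta$.

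Guess $H$ and the loads $P_{s,r}$ of the big sets, rounded down to multiples of $\eta$. For each $H$ there are at most $(H+1)^{d/\eta}$ guesses. Put $P_{0,r}=0$. Give each set a color $\chi(i)$, which is 0 with probability $1-\varepsilon$ and otherwise uniform in $[H]$. If $H=0$, all colors are 0. After $2^{O(d\log^2d)}$ trials, with probability at least $1-\varepsilon$, some trial gives every big set its own number. Consider the first such trial.

Add to (3.1) the constraints
$$\sum_{i:\chi(i)=s}x_i=1\quad(s\in[H]),\qquad P_{\chi(i),r}\,x_i\le\sum_js_{j,r}y_{ij}\le(P_{\chi(i),r}+\eta)\,x_i.$$
The big sets and the optimal sets of color 0 form a feasible solution, of expected value at least $(1-\varepsilon)\mathcal O$.

Solve this program, and round $x$ to $\hat x\in\{0,1\}^m$ by Srinivasan's method [24], independently in each color. The method preserves marginals, and it rounds the sum in each color to an adjacent integer, leaving an integral sum unchanged. Moreover, the probability that given variables are all 1, or all 0, is at most its value under independent rounding. Thus at most $k$ sets are chosen, and $E[Y_j(\hat x)]\ge Y_j(x)$.

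The sum $Z_r=\sum_ic_{ir}\hat x_i$ has mean at most 1. It equals the constant $\sum_sP_{s,r}$ plus a combination of the $\hat x_i$ with coefficients in $[0,\eta]$. Hence $E[e^{\varepsilon Z_r/\eta}]\le e^{(e^\varepsilon-1)/\eta}$. For $R=\max\{1,Z_1,\dots,Z_d\}$, Jensen's inequality gives
$$E[R]\le\frac{e^\varepsilon-1}{\varepsilon}+\frac{\eta\ln(d+1)}{\varepsilon}\le1+2\varepsilon.$$
We return the feasible vector $Y(\hat x)/R$. The scaling loses $(R-1)\,w(Y(\hat x)/R)\le(R-1)\mathcal O$, which is at most $2\varepsilon\mathcal O$ in expectation. □

## 4 Approximation Algorithms for Any Dimension

THEOREM 4.1. *For all sufficiently large $D$, the following can be found deterministically in time $2^{d/D}\,\mathrm{poly}\cdot(\log D)^{O(1)}$. The $o(1)$ terms depend only on $D$.*

- *(a) For divisible MCMP, a solution of weight at least $(1-o(1))\,\mathcal O/\Lambda(D)$.*
- *(b) For MLC, a set of value at least $(1-o(1))\,\mathcal O$ that exceeds each budget by a factor of at most $(1+o(1))\Lambda(D)$.*

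*Proof.* (a) Let $t$ be as in (2.7). In each step, offer all pairs $(S_i,y)$ with $y\in[0,1]^{S_i}$. For a sequence $X$, let $Y_j$ be the total amount of $a_j$ in its options, and define
$$h(X)=\sum_jw_j\min\{t,Y_j\}.$$
Appending a vector $y$ increases $h$ by at least $\sum_jw_jy_j\,(1-\min\{t,Y_j\}/t)$.

Split an optimal solution into $k$ options with disjoint supports, and let $v_1,\dots,v_k$ be their weights multiplied by $V/\mathcal O$. Summing the preceding bound gives (2.8) with $\gamma=1/t$. The marginal values of these options are at most $\mathcal O\le2V$.

Apply Theorem 2.2 with $\theta=1$, and return $y_j=\min\{t,Y_j\}/t$. This vector uses at most $k$ sets and fits in the bin. Its weight is $h(X)/t\ge(1-4\delta)V/(t+1)$.

(b) Let $F$ be the objective, normalized so that $F(\emptyset)=0$. The options are the elements, and $h(X)$ is the value of $F$ on the elements appearing in $X$. List an optimal solution as $o_1,\dots,o_k$, padded with null options so that $k=n$. Let $v_j$ be $V/\mathcal O$ times the marginal value of $o_j$ over its predecessors. Submodularity and monotonicity give (2.8) with $\gamma=1$. Theorem 2.2 with $\theta=1/\delta$ yields load at most $t$ and value at least $(1-4\delta)V/(1+\delta)$. □

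The running time is polynomial if $D=d/\log n$, or if $D$ is a large constant and $d=O(\log n)$.

## 5 Hardness of Approximation

PIH [16] states that, for some $c>0$, no algorithm running in time $g(K)|\Sigma|^{O(1)}$, with $g$ computable, can solve the following problem. Given a binary constraint satisfaction instance with $K$ variables over an alphabet $\Sigma$, decide whether it is satisfiable or every assignment violates a $c$ fraction of the constraints.

Throughout this section $d=D(n)\lceil\log n\rceil$. The integer function $D$ is non-decreasing, unbounded, polynomially bounded, and computable in time $n^{O(1)}$.

THEOREM 5.1. *Consider polynomial time algorithms for MCMP with $n$ elements and $d$ dimensions, and fix $\varepsilon\in(0,1)$.*

- *(a) If $D(n)=(\log n)^{\omega(1)}$, the ratio $(1+\varepsilon)/\Lambda(d)$ is unattainable unless 3SAT can be solved in time $2^{N^{o(1)}}$. If $D(n)=n^{\Omega(1)}$, it is unattainable unless P = NP.*
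- *(b) Under PIH, no constant ratio is attainable.*

*Both statements hold for disjoint sets and sizes at most $n^{-1/2}$, whether or not the elements are divisible.*

*For MLC with a linear objective, the same assumptions rule out finding a constant fraction of the optimum while exceeding the budgets by a factor of $(1-\varepsilon)\Lambda(d)$ in case (a), or by any constant factor in case (b).*

For randomized algorithms, the theorem holds under the randomized versions of the assumptions.

A *projection game* is a bipartite multigraph with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the left label to the right label. The *value* of the game is the largest fraction of edges that a labeling satisfies. For a large integer $t$, put $\Delta=t\lceil\ln t\rceil$.

LEMMA 5.1. *In time polynomial in $|\Sigma|$ and $t^t$, one can construct a family $\mathcal H$ of $t^{(1+o(1))t}\log|\Sigma|$ maps $\Sigma\to[\Delta]$, such that every map from at most $t$ labels to $[\Delta]$ extends to a member of $\mathcal H$.*

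*Proof.* By [19], one can construct in polynomial time $t^{O(1)}\log|\Sigma|$ maps $\Sigma\to[t^2]$ such that, for any $t$ labels, one of the maps is injective on them. By composition, it remains to treat the domain $[t^2]$.

There are at most $(t^2\Delta)^t$ partial maps on $t$ points. The method of conditional expectations finds a map that extends a $\Delta^{-t}$ fraction of those not yet extended. Hence $1+\Delta^tt\ln(t^2\Delta)$ maps suffice. □

LEMMA 5.2. *From a projection game with $k$ edges one can construct, in time polynomial in $k$, $|\Sigma|$ and $t^t$, an MCMP instance with budget $k$. It has $k|\Sigma|$ unit-weight elements, each forming its own set, and at most $k^5t^{(1+o(1))t}\log|\Sigma|$ dimensions. Moreover:*

1. *If the game has value 1, there is an integral solution of weight $k$.*
2. *If the game has value at most $\Delta^{-6}$, every divisible solution has weight at most $k/t+3k/\Delta$. Also, every collection of elements whose load is less than $t$ in each dimension has at most $kt/(\Delta-1)$ members.*

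*Proof.* **Construction.** The elements are the pairs $(e,a)$ of an edge and a label for its left endpoint. For each edge $e$ there is an *edge dimension*, in which the elements $(e,a)$ have size 1 and all others have size 0.

For a right vertex $u$, define a distribution $\mathcal P_u$ on pairs of edges $(e,e')$. Choose $e$ uniformly at $u$, and then choose $e'$ uniformly at the left endpoint of $e$. Every non-zero probability is at least $k^{-2}$.

Take a finite field $\mathbb F$ with $\Delta k^2\le|\mathbb F|\le2\Delta k^2$, and distinct $\omega_1,\dots,\omega_\Delta\in\mathbb F$. For each $u$, allot $\lfloor|\mathbb F|\,\mathcal P_u(e,e')\rfloor$ field elements to each pair $(e,e')$, and leave the others blank.

A *star* is specified by an edge, whose right endpoint we call $u$, and by $x,x'\in\mathbb F$. Its position $i\in[\Delta]$ holds the pair $(e_i,e_i')$ to which $x+\omega_ix'$ is allotted for $u$, or is blank. There are at most $4\Delta^2k^5$ stars.

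For each star and each $\chi\in\mathcal H$ we add a dimension. The size of $(e',a)$ in this dimension is the number of non-blank positions $i$ with
$$e'_i=e'\quad\text{and}\quad\chi(\pi_{e_i}(a))=i.$$

**Completeness.** Given a labeling that satisfies all edges, select for each edge the label of its left endpoint. In a star at $u$, all selected labels project to the label $a_u$ of $u$. Only position $\chi(a_u)$ can contribute to the dimension of $\chi$, so its load is at most 1.

**Soundness.** Consider any collection $\mathcal E$ of elements in which each edge has a list of at most $\Delta$ labels. The *items* of a star are the pairs $(i,a)$ with $(e_i',a)\in\mathcal E$. The star is *bad* if two items in different positions have the same projection $\pi_{e_i}(a)$, and *good* otherwise.

Choose a star uniformly at random. Given $u$, its positions are pairwise independent, and each pair of edges has probability at most its probability under $\mathcal P_u$.

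To bound the probability of a bad star, label the game at random. A left vertex picks a uniform incident edge and a uniform label from its list. A right vertex $u$ draws $(e,e')$ from $\mathcal P_u$, picks a uniform label $a$ from the list of $e'$, and takes $\pi_e(a)$. Empty lists give arbitrary labels. The expected fraction of satisfied edges is at least $\Delta^{-2}$ times the probability that two given positions share a projection. By the union bound, a star is bad with probability at most $\Delta^2\cdot\Delta^2\cdot\Delta^{-6}=\Delta^{-2}$.

We use two further facts. First, a given edge equals $e'_i$ with probability between $(1-1/\Delta)/k$ and $1/k$. Second, in a good star, any $t$ or fewer items define a consistent partial map $\pi_{e_i}(a)\mapsto i$. By Lemma 5.1, these items all contribute to one common dimension.

Now let $y$ be a divisible solution. Its support has at most $k$ elements. Delete the lists with more than $\Delta$ labels; by the edge dimensions, this loses weight at most $k/\Delta$. Let $W$ be the remaining weight, and let $\mathcal E$ be the remaining support.

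The number $M$ of items in a random star satisfies $E[M]\le\Delta$. The total $y$-value of the items is at most $\lceil M/t\rceil$ in a good star, and at most $\Delta$ in any star. Taking expectations,
$$(\Delta-1)\frac Wk\le\frac\Delta t+1+\frac1\Delta.$$
For large $t$ this gives $W\le k/t+2k/\Delta$, which proves the first bound.

Finally, let $\mathcal E$ have load less than $t$ in each dimension. Its lists have fewer than $t$ labels. A good star has at most $t-1$ items, and any star has at most $\Delta t$. Thus $(\Delta-1)|\mathcal E|/k\le t-1+t/\Delta\le t$. □

*Proof of Theorem 5.1.* In both parts we choose $n$ so that the instance of Lemma 5.2 has at most $n^{1/3}$ elements and at most $d$ dimensions. For MCMP, we split each element into $\lfloor n^{2/3}\rfloor$ equal pieces, which together form one set. This preserves the integral solution of weight $k$ and the divisible optimum. Since $\Delta=O(\log n)$ in both parts, all sizes become at most $n^{-1/2}$. We then pad with elements of weight zero and with empty dimensions. For MLC we pad without splitting, and take the total weight as the objective.

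(a) Dinur and Steurer [12] give, for every constant $c$, a polynomial time reduction from 3SAT formulas of size $N$ to projection games. Satisfiable formulas yield value 1, and unsatisfiable ones yield value at most $(\log N)^{-c}$. We take $c=7$.

Let $\kappa>0$ be a sufficiently small constant. Given a formula of size $N$, take the least $n$ with $d(n)^\kappa\ge N$, and pad the formula to size $\lfloor d^\kappa\rfloor$. Set
$$t=\lfloor\Lambda(d)/(1+\varepsilon/2)\rfloor.$$
Then $\Delta=O(\log d)$, so for large $N$ an unsatisfiable formula yields value at most $\Delta^{-6}$. Also $t^{(1+o(1))t}\le d^{1-\varepsilon/4}$. By the choice of $\kappa$, we have $k^5\log|\Sigma|\le d^{\varepsilon/4}$ and $k|\Sigma|\le n^{1/3}$.

By Lemma 5.2, the optimum is either $k$ or at most $(1+\varepsilon/2+o(1))k/\Lambda(d)$. An algorithm with ratio $(1+\varepsilon)/\Lambda(d)$ distinguishes these cases. So does an MLC algorithm as in the theorem, because $(1-\varepsilon)\Lambda(d)<t$ and $kt/(\Delta-1)=o(k)$.

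The total time is $n^{O(1)}$. This is $2^{N^{o(1)}}$ if $D(n)=(\log n)^{\omega(1)}$, and $N^{O(1)}$ if $D(n)=n^{\Omega(1)}$.

(b) Fix a constant $t$ large enough that the assumed algorithm distinguishes the two cases of Lemma 5.2. Given an instance as in PIH, form the game between its constraints and its variables. The value of this game is either 1 or at most $1-c/2$.

By Rao's theorem [22], $R$-fold parallel repetition reduces the latter value to $2^{-\Omega(c^2R)}$, regardless of the alphabet. A constant $R$ therefore gives value at most $\Delta^{-6}$, with $k=K^{O(1)}$ edges and an alphabet $\Sigma'$ of size $|\Sigma|^{O(1)}$.

Lemma 5.2 then needs at most $C\log|\Sigma'|$ dimensions, where $C=K^{O(1)}$. Take the least sufficiently large $n\ge(k|\Sigma'|)^3$ with $D(n)\ge C$. Then $n\le g(K)|\Sigma|^{O(1)}$ for a computable $g$, and the algorithm contradicts PIH. □
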